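# Fast Rates for Estimate-then-Optimize Can Depend on Network Width Modulo Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Kallus, and Mao showed that in well-specified contextual linear optimization, plugging in a least-squares fit gives a faster regret bound than minimizing decision cost directly. Their result assumes that the model's pointwise error is controlled by its mean squared error. We determine how far this recovery assumption can be relaxed. It holds automatically for analytic models with bounded parameters, including smooth networks of any depth and width. For ReLU networks, one spare neuron can remove the plug-in's entire advantage in the rate exponent, on a fixed instance. For a scalar feature and any polytope, we compute the exact exponent at every width, and it can be periodic. On one elementary instance the regret is $n^{-1+o(1)}$ with $1,4,7,\dots$ neurons and $n^{-2/3+o(1)}$ otherwise. Even when the truth is linear, three spare neurons keep the exponent below $4/3$, however large the noise exponent.

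## 1. Introduction

A model with more parameters than it needs spends the surplus on fitting noise. When its forecasts feed an optimization problem, the damage depends on where that happens, because small errors matter only near contexts at which the best decision changes. We study this effect in contextual linear optimization (CLO):
$$
\pi^*(x)\in\mathcal Z^*(x)=\arg\min_{z\in\mathcal Z}f^*(x)^\top z,\qquad f^*(x)=\mathbb E[Y\mid X=x].
$$
The features are $X\in\mathbb R^p$, the costs are $Y\in\mathbb R^d$, and $\mathcal Z$ is a polytope. A policy $\hat\pi$ learned from $n$ independent observations is evaluated by
$$
\operatorname{Regret}(\hat\pi)=\mathbb E\,R(\hat\pi),\qquad R(\pi)=\mathbb E_X\big[f^*(X)^\top(\pi(X)-\pi^*(X))\big].
$$

Let $\pi_f(x)$ be a vertex minimizing $f(x)^\top z$, with ties broken in a fixed order, and let $\mathcal F$ be a class containing $f^*$. **Estimate-then-optimize (ETO)** computes a least-squares fit $\hat f\in\mathcal F$ and returns $\hat\pi^{\rm ETO}_{\mathcal F}=\pi_{\hat f}$. **Induced empirical risk minimization (IERM)** returns a policy $\hat\pi^{\rm IERM}_{\mathcal F}$ minimizing $\sum_iY_i^\top\pi_f(X_i)$ over $f\in\mathcal F$.

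Hu, Kallus, and Mao (2022), henceforth HKM, compare these methods under a noise condition. If $\Delta(x)$ is the cost gap between an optimal vertex and the best suboptimal one, the condition is
$$
\mathbb P(0<\Delta(X)\le\delta)\le C\delta^\alpha\quad\text{for all }\delta>0.\tag{1}
$$
For classes of finite VC-linear-subgraph dimension, their Corollaries 3 and 4 give, up to logarithms, regret $n^{-b}$ for IERM and $n^{-(1+\alpha)/2}$ for ETO. Here and throughout,
$$
b=\frac{1+\alpha}{2+\alpha}.
$$
The ETO bound also uses their *recovery* assumption:
$$
\|f-f^*\|_\infty^2\le\kappa\,\|f-f^*\|_2^2\quad\text{for all }f\in\mathcal F,\tag{2}
$$
with norms taken under the law of $X$.

HKM verify (2) for linear models and for trees whose splits lie on a fixed grid. One might hope to drop it for other standard parametric models, at least on a fixed instance. We show that this hope is justified for smooth networks. For ReLU networks we find the following.

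> *One unneeded neuron can slow ETO to the rate of IERM, and two more can restore its fast rate.*

### 1.1. Background and Relevant Literature

**Contextual linear and stochastic optimization.** Elmachtoub and Grigas (2022) and El Balghiti et al. (2019) develop the integrated approach. Elmachtoub et al. (2023) prove that ETO is asymptotically preferable in smooth, identifiable, well-specified problems. Networks with spare neurons are not identifiable. Without (2), the comparison inequality of Audibert and Tsybakov (2007) gives ETO the exponent $b$. This leaves its exponent on a given instance undetermined. For a single threshold, the exponent $2/3$ of IERM is a case of cube-root asymptotics (Kim and Pollard 1990).

**Over-parameterized regression.** Feder (1975) and Fukumizu (2003) show that redundant segments or neurons produce nonstandard likelihood ratios. The closest work to ours is Shen, Han, and Han (2022). They show that the minimax squared error of continuous linear splines changes from order $\log\log n/n$ to $\log n/n$ at three knots, the number needed to form a localized bump. That threshold also drives our result. For decision regret its effect is polynomial in $n$, and it recurs at every multiple of three. Our rounding of intervals comes from multiscale testing (Dümbgen and Spokoiny 2001; Arias-Castro, Donoho, and Huo 2005).

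**Analytic models.** Using finitely generated ideals to obtain uniform inequalities for analytic families is an established idea (Roytwarf and Yomdin 1997). Related tools underlie singular learning theory (Watanabe 2009). Section 2 applies this idea to (2).

### 1.2. A Simple Example

Take HKM's introductory example, with $\mathcal Z=[-1,1]$, $X\sim\operatorname{Unif}[-1,1]$, and standard Gaussian noise. Give the cost different slopes on the two sides of the break-even point: $f^*(x)=x+x_+$. Then $\alpha=1$. Fit an affine function plus $m$ ReLU neurons with bounded weights. Our results give regret $n^{-\eta+o(1)}$ with these exponents $\eta$.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| ETO | $1$ | $2/3$ | $2/3$ | $1$ | $2/3$ | $2/3$ | $1$ |
| IERM | $2/3$ | $2/3$ | $2/3$ | $2/3$ | $2/3$ | $2/3$ | $2/3$ |

Here is the intuition. Three neurons form a tent:
$$
(h-|x|)_+=(x+h)_+-2x_++(x-h)_+.\tag{3}
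$$
The narrowest useful tents have width about $n^{-1/3}$, so there are about $n^{1/3}$ places to put one. The best place lowers the residual sum of squares by about $\frac23\log n$. Least squares therefore spends spare neurons in triples. A tent covers the origin with probability about $n^{-1/3}$ and then costs about $n^{-2/3}$ in regret, for a total of $n^{-1}$.

One or two leftover neurons cannot build a freestanding tent. They can, however, build one on the true kink, since
$$
\tfrac12(x+h)_++\tfrac12(x-h)_+=x_++\tfrac12(h-|x|)_+.\tag{4}
$$
Nothing else offers them a substantially larger gain, and this tent sits exactly where the decision changes.

## 2. Fast (Width-Independent) Rates for Analytic Models

We begin with the positive result, which allows any feature distribution and any polytope.

**Assumption 1 (Analytic model).** $\mathcal F=\{f_\theta:\theta\in\Theta\}$ contains $f^*$, and $\Theta\subset\mathbb R^q$ is compact. The maps $\theta\mapsto f_\theta(x)$ extend holomorphically to a common complex neighborhood of $\Theta$. The extensions are measurable in $x$ and uniformly bounded.

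**Example 1 (Smooth networks).** Assumption 1 holds when $X$ is bounded, $\Theta$ is compact, and $(\theta,x)\mapsto f_\theta(x)$ is real-analytic. This covers well-specified networks with bounded parameters and tanh, sigmoid, softplus, or GELU activations.

**Theorem 1.** *Assumption 1 implies the recovery condition (2).*

**Corollary 1.** *Suppose Assumption 1 and (1) hold, and $Y-f^*(X)$ is uniformly sub-Gaussian given $X$. Then*
$$
\operatorname{Regret}(\hat\pi^{\rm ETO}_{\mathcal F})=O\big((\log n/n)^{(1+\alpha)/2}\big).
$$

No identifiability, rank, or star-shape condition is needed. Spare smooth neurons affect only the constant in this bound.

## 3. Exact (Width-Dependent) Rates for ReLU Networks

For a scalar feature in $[-1,1]$, let
$$
\mathcal F_m=\Big\{x\mapsto a_0+a_1x+\sum_{i=1}^mc_i(x-t_i)_+:\ a_0\in\mathbb R^d,\ \|a_1\|\le L,\ \|c_i\|\le L,\ |t_i|\le1\Big\}.
$$
A *knot* of a function is a point of $(-1,1)$ where its slope changes.

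**Assumption 2 (One switching point).**

1. The density of $X$ lies between two positive multiples of $|x|^{\alpha-1}$ on $[-1,1]$, where $\alpha>0$. The noise $Y-f^*(X)$ is $\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$, independent of $X$.
2. $f^*\in\mathcal F_k$ has exactly $k\le m$ knots, with slope changes of norm less than $L$.
3. There are distinct vertices $z_-,z_+$ such that $\mathcal Z^*(x)$ is $\{z_-\}$ for $x<0$, the edge $[z_-,z_+]$ for $x=0$, and $\{z_+\}$ for $x>0$.

Condition (1) then holds with exponent $\alpha$. Every polytope with at least two vertices admits such instances. As in HKM's introductory example, the noise is Gaussian rather than bounded.

### 3.1. Rates for IERM

The exponent of IERM does not depend on the width.

**Theorem 2.** *Under Assumption 2, $\operatorname{Regret}(\hat\pi^{\rm IERM}_{\mathcal F_m})=n^{-b+o(1)}$.*

### 3.2. Rates for ETO

Let $s=m-k$ be the number of spare neurons, and let $v=(z_+-z_-)/\|z_+-z_-\|$. Define
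$$
r=\begin{cases}1&\text{if }v^\top f^*\text{ has a knot at }0,\\2&\text{if }f^*\text{ has a knot at }0\text{ but }v^\top f^*\text{ does not},\\3&\text{if }f^*\text{ has no knot at }0.\end{cases}
$$
By (3) and (4), $r$ spare neurons suffice to place a decision-changing tent at the origin.

Least-squares fits need not be unique. We allow any measurable choice of global minimizer that commutes with adding a constant vector to all responses.

**Theorem 3.** *Under Assumption 2, $\operatorname{Regret}(\hat\pi^{\rm ETO}_{\mathcal F_m})=n^{-\eta+o(1)}$, where*
$$
\eta=\begin{cases}
\dfrac{1+\alpha}2&\text{if }s<r,\\[2mm]
\dfrac{1+\alpha}{2+\alpha}&\text{if }(s\bmod3)\ge r,\\[2mm]
\min\Big\{\dfrac{1+\alpha}2,\ \dfrac{1+\alpha}{2+\alpha}+\dfrac13\Big\}&\text{otherwise.}
\end{cases}
$$

The distribution and the class are fixed as $n$ grows. In the second case, ETO has exactly the exponent of IERM.

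In the third case, narrow tents violate (2). ETO nevertheless keeps the exponent $(1+\alpha)/2$ if and only if $\alpha\le1$. In particular, take $f^*$ affine and $m\ge3$, so that $\mathcal F_m$ is star shaped at $f^*$, as HKM require. For $\alpha>1$ the exponent is $b+\frac13<\frac43$, whereas the exponent under recovery grows without bound in $\alpha$.

### 3.3. A Lower Bound for All Methods

At favorable widths the fast rate holds because tents rarely land on the switching point. It cannot hold uniformly over nearby instances, in any feature dimension.

**Theorem 4.** *Let $X$ have a density bounded above and away from zero on $[-1,1]^p$, with independent $\mathcal N(0,\sigma^2I_d)$ noise. Let $f^*$ be continuous and affine on each cell of a finite polyhedral partition. Suppose $(z-z')^\top f^*$ has nonzero gradient on every cell for all distinct vertices $z,z'$, and $\pi^*$ is not almost everywhere constant.*

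*Then there are functions $f_n$, each equal to $f^*$ plus three ReLU neurons with bounded weights, that satisfy (1) with $\alpha=1$ and a common constant. For large $n$, every algorithm has regret at least $cn^{-2/3}$ under $f^*$ or under $f_n$.*

## 4. Considerations for Choosing a Predictive Model

**Specification.** A correct parametric model does not by itself give ETO a better exponent than IERM. How the model is enlarged matters: bounded analytic components preserve the fast rate, while trainable kinks may not.

**Kinks at the switching point.** The periodic case needs a true knot where the decision changes. This occurs when gains and losses accrue at different marginal rates, but a generic shift of the costs removes the coincidence. The slowdown for $\alpha>1$ needs no true knot.

**Scope.** Theorem 3 concerns the expected regret of global least-squares minimizers, and rare samples can dominate that expectation. The $n^{o(1)}$ factors may hide the periodicity at moderate sample sizes. We make no claim about penalized or gradient-trained networks.

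## 5. Concluding Remarks

The recovery assumption is automatic for compact analytic models and cannot be dropped for the simplest ReLU networks. For these networks, least squares has mean squared error of order at most $n^{-1}$, up to logarithms and with high probability, at every width. Its decision regret nonetheless varies by a power of $n$. Exact fixed-instance exponents for several features or several layers remain open.

---

# Supplemental Material

## A. Proofs

### A.1. Preliminaries and Definitions

Throughout, $n$ is large and $\ell=\log n$. Positive constants $c,C$ may depend on the instance and the class. A quantity is *polylogarithmic* if it is at most $\ell^C$. A probability is *negligible* if it is $O(n^{-A})$ for every $A$. Since $R$ is bounded, negligible events do not affect our rates.

Write $\xi_i=Y_i-f^*(X_i)$ and $\hat e=\hat f-f^*$. For a set $A$, let $N(A)$ count the $X_i$ in $A$, and put
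$$
\langle\xi,e\rangle_A=\sum_{X_i\in A}\xi_i^\top e(X_i),\qquad Q_A(e)=\sum_{X_i\in A}\|e(X_i)\|^2,\qquad G_A(e)=2\langle\xi,e\rangle_A-Q_A(e).
$$
We omit $A$ when it is the whole domain. Least squares maximizes the *gain* $G(e)$ over $e\in\mathcal F-f^*$, so $G(\hat e)\ge0$.

### A.2. Fast Rates for Analytic Models (Section 2)

We use two classical facts. The ring $\mathcal O$ of holomorphic germs at a point is Noetherian and local (Gunning and Rossi 1965, Chapter II). If $\mathfrak m$ is its maximal ideal, every ideal satisfies $\mathcal I=\bigcap_t(\mathcal I+\mathfrak m^t)$ (Krull's theorem; Atiyah and Macdonald 1969, Chapter 10).

*Proof of Theorem 1.* Put $e_\theta=f_\theta-f^*$. If (2) fails, compactness gives $\theta_i\to\theta_0$ with $\|e_{\theta_i}\|_\infty/\|e_{\theta_i}\|_2\to\infty$.

For $\phi\in L_1(\mathbb P_X;\mathbb R^d)$, the function $g_\phi(\theta)=\mathbb E[\phi(X)^\top e_\theta(X)]$ is holomorphic and bounded by $C\|\phi\|_1$ on a fixed neighborhood of $\theta_0$. Let $\mathcal I$ be the ideal generated by the germs of $g_\phi$ with $\phi\in L_2$. Finitely many of these germs generate it. By Cauchy–Schwarz, every $g\in\mathcal I$ therefore satisfies $|g(\theta)|\le C_g\|e_\theta\|_2$ near $\theta_0$.

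By Cauchy's estimates, $\phi\mapsto g_\phi\bmod\mathfrak m^t$ is continuous from $L_1$ to the finite-dimensional space $\mathcal O/\mathfrak m^t$. Since $L_2$ is dense in $L_1$, we get $g_\phi\in\mathcal I+\mathfrak m^t$ for every $t$. Thus $g_\phi\in\mathcal I$ for all $\phi\in L_1$.

Consequently, the functions $e_{\theta_i}/\|e_{\theta_i}\|_2$ are pointwise bounded as linear functionals on $L_1$. The uniform boundedness principle makes them bounded in $L_\infty$, a contradiction. ∎

*Proof of Corollary 1.* Let $\sigma^2$ be the sub-Gaussian variance proxy. For fixed $e\in\mathcal F-f^*$, boundedness gives
$$
\mathbb E\exp\big(G(e)/4\sigma^2\big)\le\Big(\mathbb E\exp\big(-\|e(X)\|^2/8\sigma^2\big)\Big)^n\le\exp(-cn\|e\|_2^2).
$$
By Cauchy's estimates, $\mathcal F$ has a uniform $n^{-2}$-net of size $n^C$. Outside a negligible event, $\max_i\|\xi_i\|\le\ell$, and rounding to the net changes the gain by at most one.

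Markov's inequality and a union bound now give $\|\hat e\|_2^2\le A\ell/n$, except with probability $O(n^{-(1+\alpha)/2})$, for a large constant $A$. Theorem 1 then gives $\|\hat e\|_\infty\le\delta=\sqrt{\kappa A\ell/n}$. The pointwise regret is at most $C\delta$, and it is positive only where $0<\Delta\le C\delta$. Apply (1). ∎

### A.3. Exact Rates for ReLU Networks (Sections 3.1 and 3.2)

#### A.3.1. Preliminaries and Definitions

Rescale so that $\sigma=1$, and let $\mu$ be the law of $X$. All functions $e\in\mathcal F_m-f^*$ share a Lipschitz constant. The knots of $e$ partition $[-1,1]$ into at most $M=m+k+1$ intervals, its *pieces*.

For an interval $I\subseteq[-1,1]$, let $\rho(I)=\sup_I|x|$. Treating $|I|\le\rho(I)/2$ and $|I|>\rho(I)/2$ separately gives
$$
\mu(I)\asymp|I|\,\rho(I)^{\alpha-1}.\tag{5}
$$
If $J\subseteq I$, then $|J|/(3|I|)\le\rho(J)/\rho(I)\le1$. Hence, with $\beta=\min(\alpha,1)$,
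$$
c\,(|J|/|I|)^{\max(\alpha,1)}\le\mu(J)/\mu(I)\le C\,(|J|/|I|)^\beta.\tag{6}
$$
The norm of an affine function $g$ is at least half its supremum on a quarter of $I$, so
$$
\mu(I)\sup_I\|g\|^2\le C\int_I\|g\|^2\,d\mu.\tag{7}
$$

Let $\chi(A)$ be the supremum of $G_A(g)$ over affine $g$. Given the design $X_{1:n}$, it is chi-squared with at most $2d$ degrees of freedom, and it is independent across disjoint sets. Also $|\langle\xi,g\rangle_A|\le\sqrt{\chi(A)Q_A(g)}$ for affine $g$.

Let $\Omega$ be the event that every interval $I$ satisfies $\chi(I)\le\ell^2$ and
$$
\tfrac12n\mu(I)-\ell^2\le N(I)\le2n\mu(I)+\ell^2.\tag{8}
$$
Its complement is negligible. For $\chi$, take a union bound over the $O(n^2)$ runs of sample points. For (8), apply Chernoff's bound to intervals between the quantiles of order $i/n$.

If $g$ is affine on $I$, the superlevel sets of $\|g\|^2$ are unions of at most two intervals. Integrating (8) over them gives
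$$
\frac n2\int_I\|g\|^2d\mu-2\ell^2\sup_I\|g\|^2\le Q_I(g)\le2n\int_I\|g\|^2d\mu+2\ell^2\sup_I\|g\|^2.\tag{9}
$$

Finally, set
$$
j=\lfloor s/3\rfloor,\qquad j'=\lfloor(s-r)/3\rfloor,\qquad K=\ell^{6/\beta},\qquad\mathcal E=\{e\in\mathcal F_m-f^*:n\|e\|_2^2\le\ell^3\}.
$$
Then $j'=j$ if $(s\bmod3)\ge r$, and $j'=j-1$ otherwise.

#### A.3.2. Supporting Lemmas

We first relate regret to the error near the origin.

**Lemma 1.** *Let $f\in\mathcal F_m$, $e=f-f^*$, and $D(e)=\max\{|x|:|v^\top e(x)|\ge|v^\top f^*(x)|\}$.*

*(a) If $\|e\|_\infty\le c$, then $\pi_f$ errs only where $|x|\le D(e)$, at cost at most $C|x|$. Thus $R(\pi_f)\le CD(e)^{1+\alpha}$.*

*(b) If $|v^\top e(0)|\ge t$ with $0<t\le1$, then $\pi_f$ errs throughout $(0,ct)$ or throughout $(-ct,0)$. Thus $R(\pi_f)\ge ct^{1+\alpha}$.*

*Proof.* The piecewise affine function $v^\top f^*$ vanishes only at zero, so $|v^\top f^*(x)|\asymp|x|$. By compactness, vertices other than $z_\pm$ are uniformly suboptimal. This proves (a), and shows that every error at $x$ costs at least $c|x|$. In (b), $v^\top f$ has constant nonzero sign on $(-ct,ct)$, so one of $z_\pm$ is never chosen there. ∎

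**Lemma 2.** *On $\Omega$ we have $\hat e\in\mathcal E$. Every $e\in\mathcal E$ satisfies $\|e\|_\infty\le n^{-c}$ and $D(e)^{2+\alpha}\le C\ell^3/n$.*

*Proof.* Summing over pieces, $Q(\hat e)\le2\langle\xi,\hat e\rangle\le2\ell\sqrt{MQ(\hat e)}$, so $Q(\hat e)\le4M\ell^2$. Combining (9) with $\|\hat e\|_\infty\le\|\hat e\|_2+C$ gives $n\|\hat e\|_2^2\le C\ell^2$.

For $e\in\mathcal E$, the Lipschitz property and (6) give $\|e\|_2^2\ge c\|e\|_\infty^{2+\max(\alpha,1)}$. Also, $|v^\top e|\ge cD(e)$ at one of the points $\pm D(e)$. The same bound, with a smaller constant, holds on a subinterval of $[-D(e),D(e)]$ of length $cD(e)$. Hence $\|e\|_2^2\ge cD(e)^{2+\alpha}$. ∎

The next lemma is a local recovery inequality. It shows that a narrow spike needs three knots.

**Lemma 3.** *If a continuous piecewise affine $g$ has at most two knots in $J=[x-h,x+h]\subseteq[-1,1]$, then $\|g(y)\|^2\le C\|g\|_2^2/\mu(J)$ whenever $|y-x|\le h/4$.*

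*Proof.* Let $[t,t']\ni y$ be a maximal subinterval of $J$ on which $g$ is affine. If $t'-t\ge h/4$, use (6) and (7). Otherwise $t,t'$ are the two knots. Then $g$ is affine on $[x-h,t]$ and $[t',x+h]$, both of length at least $h/2$. Apply (6) and (7) to these intervals and use $\|g(y)\|\le\max\{\|g(t)\|,\|g(t')\|\}$. ∎

We now reduce the gain to finitely many chi-squared variables. Fix $e\in\mathcal E$. Call a subinterval $I$ of a piece *light* if $n\int_I\|e\|^2d\mu\le\ell^{-2}$, and *heavy* otherwise. On $\Omega$, a light interval has $Q_I(e)\le4\ell^{-2}$ by (9) and Lemma 2. Hence $G_I(e)\le4$.

For a heavy piece $I$, let $\delta$ be the power of two in $(|I|/(2K),|I|/K]$. The *core* of $I$ is its largest open subinterval with endpoints in $\delta\mathbb Z$. By (6) and (7), the two remaining parts of $I$ are light, since $CK^{-\beta}\ell^3\le\ell^{-2}$. The *pattern* of $e$ is its set of cores. Let $P(\mathcal E')$ be the number of patterns arising from $\mathcal E'\subseteq\mathcal E$.

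For a fixed interval $W$, possibly empty, let $\Xi_W(\mathcal E')$ be the maximum over these patterns of $\sum_{I\text{ in the pattern}}\chi(I\setminus W)$. On $\Omega$,
$$
G_{W^c}(e)\le\Xi_W(\mathcal E')+C\quad\text{for all }e\in\mathcal E'.\tag{10}
$$
Each sum is conditionally chi-squared with at most $2dM$ degrees of freedom. Thus, for $t\ge0$,
$$
\mathbb P\big(\Xi_W(\mathcal E')\ge t\mid X_{1:n}\big)\le C(1+t)^{dM}\exp(-t/2)\,P(\mathcal E').\tag{11}
$$

The main step is to count patterns with the exact power of $n$. Fix $h_0\in(0,1/2)$ such that $[-2h_0,2h_0]$ contains no nonzero knot of $f^*$. For $h\le h_0$, let $\mathcal E(h)$ consist of those $e\in\mathcal E$ for which $v^\top e$ has at least three knots in $[-h,h]$.

**Lemma 4.** *We have $P(\mathcal E)\le\ell^Cn^{j/3}$. If $s<r$, then $\mathcal E(h)$ is empty. Otherwise,*
$$
P(\mathcal E(h))\le\ell^C\,n^{j'/3}\big(1+(nh^{2+\alpha})^{1/3}\big)^{j-j'}.
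$$

*Proof.* **Step 1: sites.** Call the points $\pm(i^3/n)^{1/(2+\alpha)}$, for integers $0\le i\le n^{1/3}$, *sites*. Let $\omega$ be the symmetric measure with $\omega([0,x])=(nx^{2+\alpha})^{1/3}$. The number of sites in an interval $J\subseteq[-1,1]$ differs from $\omega(J)$ by at most one. Applying (5) with exponent $(2+\alpha)/3$ gives
$$
\omega(J)^3\asymp n|J|^2\mu(J).\tag{12}
$$

Fix $e=f-f^*\in\mathcal E$. For a heavy piece $I$, let $KI$ be the concentric closed interval of length $K|I|$. Call $I$ *free* if $KI$ contains neither $\pm1$ nor a knot of $f^*$. We claim that $KI$ then contains three knots of $f$ and a site.

If it contained at most two knots, Lemma 3 would give $n\mu(KI)\sup_I\|e\|^2\le C\ell^3$. If it contained no site, (12) would give $n|KI|^2\mu(KI)\le C$. The same bound would then follow from
$$
\sup_{KI}\|e\|^2\le2\inf_{KI}\|e\|^2+C|KI|^2.
$$
In either case, (6) would imply $n\int_I\|e\|^2d\mu\le C\ell^3K^{-\beta}\le\ell^{-2}$, contradicting heaviness.

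**Step 2: anchors.** Process the free pieces in increasing order of length. Select $KI$ whenever it is disjoint from all previously selected intervals. Choose a site in each selected interval as its *anchor*.

Every heavy piece $I$ lies within distance $2K|I|\le4K^2\delta$ of an anchor, a knot of $f^*$, or $\pm1$. Heaviness and (6) imply $|I|\ge n^{-C}$, so $\delta$ has $O(\ell)$ possible values. Given the anchors and $\delta$, each endpoint of the core has $O(K^2)$ possible values. Each set of anchors is therefore compatible with only polylogarithmically many patterns.

If a selected interval meets a fixed interval $J$, we may choose its anchor among the sites in $J$ and the nearest site on either side. This leaves at most $\omega(J)+3$ possibilities.

**Step 3: counting anchors.** Around each knot $t^*$ of $f^*$, take the centered interval $J^*$ with $n|J^*|^2\mu(J^*)=\ell^4$. These intervals shrink to their centers, and $\omega(J^*)$ is polylogarithmic by (12).

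Each $J^*$ contains a knot of $f$. Otherwise the second difference of $e$ across $J^*$ would have norm at least $c|J^*|$. Applying (7) to one half of $J^*$ would give $n\|e\|_2^2\ge c\ell^4$, which is impossible. Mark one knot of $f$ in each $J^*$. At most $s$ knots remain unmarked.

A selected interval containing a marked knot has polylogarithmically many possible anchors. At most $j$ selected intervals contain no marked knot, because they are disjoint and each contains three knots. Each of these has $O(n^{1/3})$ possible anchors. This proves the first bound.

If $e\in\mathcal E(h)$, then $f$ has at least $r$ unmarked knots in $[-h,h]$:

- For $r=1$, it has at least two knots there, and at most one is marked.
- For $r=2$, it has at least three, and at most one is marked.
- For $r=3$, it has at least three, and none is marked.

Thus $s\ge r$. Of the at most $j$ selected intervals without a marked knot, at most $j'$ avoid $[-h,h]$. The others have at most $\omega([-h,h])+3$ possible anchors each. This proves the last bound. ∎

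The count $n^{j/3}$ is matched by tents.

**Lemma 5.** *Given a design satisfying (8), the following holds outside a negligible event determined by the noise in $[1/2,1]$. For each $i\le j$, some sum of $3i$ admissible neurons is supported in $[1/2,1]$ and has gain at least $\frac23i\ell-C\log\ell$.*

*Proof.* Place order $n^{1/3}/\ell$ disjoint translates $\phi$ of $v(\ell n^{-1/3}-|x|)_+$ in $[1/2,1]$. By (8), $Q(\phi)\ge c\ell^3$. The variables $\langle\xi,\phi\rangle/\sqrt{Q(\phi)}$ are independent standard normals.

Put $t=(\frac23\ell-10\log\ell)^{1/2}$. Each variable exceeds $t$ with probability at least $cn^{-1/3}\ell^{9/2}$. By Chernoff's bound, at least $j$ of them do, outside a negligible event. For each such tent, $t\phi/\sqrt{Q(\phi)}$ has gain at least $t^2$, and its weights in (3) tend to zero. Gains add over disjoint supports. ∎

#### A.3.3. Proof of Theorem 3

*Upper bound.* Lemmas 1 and 2 give regret at most $n^{-b+o(1)}$ in every case. For the sharper bounds, consider the $O(\ell)$ values $y=2^i\ell^2n^{-1/2}$, $i\ge0$, with $y^{2+\alpha}\le C\ell^3/n$. Define $h_y$ by $h_y^\alpha=\ell^{7/2}/(ny^2)$. Uniformly over these values, $h_y\to0$ and $h_y/y\to\infty$.

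Suppose $e\in\mathcal E$ and $y<D(e)\le2y$. Then $|v^\top e(x)|\ge cy$ at some $|x|\le2y$. If $e\notin\mathcal E(h_y)$, Lemma 3 would give
$$
|v^\top e(x)|^2\le C\ell^3/(nh_y^\alpha)=Cy^2/\sqrt\ell,
$$
a contradiction. Therefore
$$
\operatorname{Regret}\le n^{-(1+\alpha)/2+o(1)}+C\sum_yy^{1+\alpha}\,\mathbb P\big(\hat e\in\mathcal E(h_y)\big).\tag{13}
$$

If $s<r$, the sum vanishes. Suppose instead that $s\ge r$ and $j'=j-1$. By Lemma 5, $G(\hat e)\ge\frac23j\ell-C\log\ell$ outside a negligible event. Using (10), (11), and Lemma 4 with $W$ empty,
$$
\mathbb P\big(\hat e\in\mathcal E(h_y)\big)\le n^{o(1)}\Big(n^{-1/3}+(ny^2)^{-(2+\alpha)/(3\alpha)}\Big).
$$
After multiplication by $y^{1+\alpha}$, each term is a power of $y$ and is largest at an end of the range. At $y=n^{-1/2+o(1)}$ the bound is $n^{-(1+\alpha)/2+o(1)}$. At $y=n^{-1/(2+\alpha)+o(1)}$ it is $n^{-b-1/3+o(1)}$. This proves the upper bound.

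*Lower bound from the intercept.* Let $\bar\xi$ be the average noise. Our selection rule gives $\hat f=\tilde f+\bar\xi$, where $\tilde f$ is the fit to the responses $Y_i-\bar\xi$. The variable $v^\top\bar\xi\sim\mathcal N(0,1/n)$ is independent of $\tilde f$. Hence $|v^\top\hat e(0)|\ge1/(2\sqrt n)$ with probability at least $1/2$. Lemma 1(b) gives regret at least $cn^{-(1+\alpha)/2}$.

*Lower bound from a tent at the origin.* It remains to prove that $s\ge r$ implies
$$
\operatorname{Regret}\ge n^{-b-(j-j')/3-o(1)}.\tag{14}
$$
Fix $\epsilon>0$, on which constants may now depend, and put $\tau=(\frac23(j-j')+\epsilon)\ell$.

**Step 1: the tent.** Let $u(x)=w(h-|x|)_+$, where $w$ is chosen as follows.

- If $j'=j$ and $r=1$, let $w$ be half the slope change of $f^*$ at zero. By (4), adding $u$ uses one spare neuron.
- If $j'=j$ and $r=2$, let $w$ be a small fixed positive multiple of $v$. Merging the middle neuron of (3) with the true neuron at zero uses two spare neurons.
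- If $j'=j-1$, take $w$ as in the previous case and use three spare neurons.

In every case $v^\top w\ne0$, and at least $3j'$ neurons remain. Choose $h$ so that $n\|u\|_2^2=\tau$, and set $W=[-h,h]$. Then $nh^{2+\alpha}\asymp\ell$.

The variance of $Q(u)$ is at most $\tau\|u\|_\infty^2=o(1)$. With probability tending to one, the design therefore satisfies both (8) and $|Q(u)-\tau|\le1$. Condition on such a design. The count $N=N(W)$ satisfies $Nh^2\asymp\ell$.

**Step 2: noise inside $W$.** Decompose this noise as $\xi=\zeta u/\sqrt{Q(u)}+\xi^\perp$, where $\zeta$ is standard normal and independent of the orthogonal component $\xi^\perp$. Consider the event that

- $0\le\zeta-\sqrt{Q(u)}\le1$, and
- all partial sums of $\xi^\perp$, in increasing order of $X_i$, have norm at most $C\sqrt N$.

The second requirement has probability at least $1/2$ for large $C$. This follows from Kolmogorov's inequality for $\xi$, since the partial sums of $u/\sqrt{Q(u)}$ have norm at most $\sqrt N$. The event thus has probability at least $c\,\tau^{-1/2}\exp(-\tau/2)$.

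On this event the partial sums of $\xi-u$ are $O(\sqrt N)$. For any $e\in\mathcal F_m-f^*$, summation by parts and the Lipschitz property give
$$
|\langle\xi-u,e-u\rangle_W|\le C\sqrt N\Big(\inf_W\|e-u\|+h\Big)\le C\sqrt{Q_W(e-u)}+C\sqrt\ell.
$$
Write $\hat q=Q_W(\hat e-u)$. Expanding the square yields
$$
G_W(\hat e)-G_W(u)=2\langle\xi-u,\hat e-u\rangle_W-\hat q\le-\hat q+C\sqrt{\hat q}+C\sqrt\ell.\tag{15}
$$

**Step 3: noise outside $W$.** This noise is conditionally independent of the event in Step 2. With probability tending to one, the conclusion of Lemma 5 holds and
$$
\Xi_W(\mathcal E)\le\tfrac23j\ell+\sqrt\ell,\qquad\Xi_W(\mathcal E(Kh))\le\tfrac23j'\ell+\sqrt\ell.\tag{16}
$$
Here we used (11), Lemma 4, and the fact that $n(Kh)^{2+\alpha}$ is polylogarithmic.

Average over the design and remove the negligible event $\Omega^c$. All the preceding events then hold together with probability at least $n^{-(j-j')/3-\epsilon/2-o(1)}$. Work on their intersection.

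**Step 4: least squares follows the tent.** Compare $\hat e$ with $u$ plus the $j'$ tents from Lemma 5. By optimality and (15),
$$
\hat q-C\sqrt{\hat q}\le G_{W^c}(\hat e)-\tfrac23j'\ell+C\sqrt\ell.\tag{17}
$$
Together with (10) and the first bound in (16), this gives $\hat q\le\frac23(j-j')\ell+C\sqrt\ell$. If $j'=j$, then $\hat q=o(\ell)$.

If $j'=j-1$, the inequality $\hat q\ge Q(u)-2\langle\hat e,u\rangle_W$ gives $\langle\hat e,u\rangle_W\ge\epsilon\ell/3$. Since $u$ is parallel to $v$, it follows that $\sup_W|v^\top\hat e|\ge ch$. Were $\hat e$ outside $\mathcal E(Kh)$, Lemma 3 would give
$$
\sup_W|v^\top\hat e|^2\le\frac{C\ell^3}{n(Kh)^\alpha}\le\frac{C\ell^2h^2}{K^\alpha}=o(h^2).
$$
Thus $\hat e\in\mathcal E(Kh)$. Using the second bound of (16) in (17), we again obtain $\hat q=o(\ell)$.

Finally, suppose $\|\hat e(0)-u(0)\|\ge|v^\top w|h/2$. The Lipschitz property and (8) would give $\hat q\ge cnh^{2+\alpha}\ge c\ell$, a contradiction. Hence $|v^\top\hat e(0)|\ge|v^\top w|h/2$, and Lemma 1(b) gives $R(\pi_{\hat f})\ge cn^{-b}$.

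Multiplying by the probability in Step 3 proves (14), because $\epsilon$ is arbitrary. ∎

#### A.3.4. Proof of Theorem 2

For $\pi=\pi_f$, let $A=\{\pi\ne\pi^*\}$ and $S(\pi)=\sum_iY_i^\top(\pi^*-\pi)(X_i)$. Every error costs at least $c|x|$, so $R(\pi)\ge c\mu(A)^{1+1/\alpha}$.

The domain splits into boundedly many intervals on which both policies are constant and $f^*$ is affine. On $\Omega$, bound the noise on each interval through $\chi$, and integrate (8) over superlevel sets of the pointwise regret. This gives
$$
S(\pi)\le-\tfrac n2R(\pi)+C\ell\sqrt{n\mu(A)}+C\ell^2.\tag{18}
$$
IERM has $S\ge0$, so its regret on $\Omega$ is at most $C(\ell^2/n)^b$.

For the lower bound, take $f=f^*+hv$ with $h=n^{-1/(2+\alpha)}$. By Lemma 1, $\pi_f$ errs on an interval of mass at least $ch^\alpha$, errs only where $|x|\le Ch$, and pays at most $Ch$ per error. Given a design satisfying (8), $S(\pi_f)$ is therefore normal with mean at least $-C/h$ and standard deviation at least $c/h$.

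With probability bounded away from zero, $S(\pi_f)\ge1/h$, and then the same holds for IERM. By (18), its error set has mass at least $c/(nh^2\ell^2)=ch^\alpha/\ell^2$. Its regret is thus at least $n^{-b-o(1)}$. ∎

### A.4. A Lower Bound for All Methods (Section 3.3)

*Proof of Theorem 4.* Refine the partition by the zero sets of all functions $(z-z')^\top f^*$. The optimal vertex is then unique and constant inside each cell. Two cells with different optimal vertices $z,z'$ share a $(p-1)$-dimensional piece of boundary. Let $\psi$ be the signed distance to its hyperplane, positive on the side of $z$.

Take a short closed cylinder in the cell of $z$, with its base inside the shared boundary and its top in the cell's interior. On this cylinder, affinity shows that every other vertex is suboptimal by at least $c\psi$, while $z'$ is suboptimal by at most $C\psi$. Put
$$
f_n=f^*-\lambda(z'-z)(h-|\psi|)_+,\qquad h=n^{-1/3}.
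$$
By (3), this adds three neurons. For small fixed $\lambda>0$, all pairwise cost differences under $f_n$ have gradients bounded away from zero on boundedly many cells. Hence (1) holds with $\alpha=1$, uniformly in $n$.

For small fixed $\epsilon>0$, consider the part of the cylinder where $\epsilon h\le\psi\le2\epsilon h$. It has mass at least $ch$. There $z$ has regret at least $ch$ under $f_n$, and every other vertex has regret at least $ch$ under $f^*$. By linearity in the decision, the regrets of any policy under the two models sum to at least $ch^2$.

The laws $P_0,P_1$ of the two samples have $\mathrm{KL}=n\|f_n-f^*\|_2^2/(2\sigma^2)\le C$. The inequality $\int\min(dP_0,dP_1)\ge\frac12\exp(-\mathrm{KL})$ (Tsybakov 2009, Lemma 2.6) shows that the two expected regrets sum to at least $ch^2=cn^{-2/3}$. ∎
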